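# Sequential Approximation with Unrestricted tanh Weights: Matching the Residue Saturates on the Sphere and on the Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be built by selecting the unit that best matches the current residue and then recalculating all the output coefficients. This is the orthogonal greedy algorithm, a particular case of Romero's *Sequential Approximation with Optimal Coefficients (SAOC)*. We ask whether it is harmless to leave the weights of tanh units unrestricted, and we prove that it is not.

Consider the units $\tanh(w\cdot x)$ on the sphere $S^d$, together with their normalized limits, and any odd real-analytic target. Unless the algorithm reaches the target in finitely many steps, its $L^2$ error after $N$ steps is $N^{-1/2-1/(2d)+o(1)}$. With any finite bound on the weights, the same algorithm has error $O(\exp(-cN^{1/d}))$. For analytic targets on an interval and networks with biases, the unrestricted algorithm either stops or has error $N^{-1+o(1)}$.

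The lower bounds are the main new results. They persist, with an arbitrarily small loss in the exponent, when the maximization is sufficiently close to exact. On the sphere we also show that a fixed number of random attempts per step avoids the loss, and that the definition of *SAOC* does not force it on targets that are finite networks.

## 1 Introduction

A sequential method approximates a vector by adding one term at a time. It must fix a set of candidate terms and a rule for choosing among them. Enlarging the set can only improve the best approximation with $N$ terms. Its effect on the approximation that the rule actually constructs is less clear.

This choice appears explicitly in [Romero 2000], where the existence of a *SAOC* is obtained from compactness. For sigmoidal units there are two ways to achieve it: bound the weights, or leave them free and add the limiting step functions. That paper observes that the merit of a unit does not depend on its norm, and concludes that the search range may be arbitrarily large. It also recalls that Cascade-Correlation tends to produce saturated units [Hwang et al. 1996]. Finally, it notes that the abstract version of the "Cand" method [Prechelt 1997], which fits the residue by least squares and then recalculates the coefficients, yields a *SAOC*.

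Do the two ways of achieving compactness lead to comparable numbers of terms? We answer this question for the rule that matches the residue. Put $\beta=\frac12+\frac1{2d}$. For every odd real-analytic target on the sphere $S^d$, and units without biases, we prove the following.

| Selection rule, always with optimal coefficients | Error after $N$ steps |
|---|---|
| Best match to the residue, unrestricted weights | $N^{-\beta+o(1)}$, unless the sequence stops |
| Best match to the residue, bounded weights | $O(\exp(-cN^{1/d}))$ |
| A fixed number of random attempts, with weight density bounded below near $0$ | $O(\exp(-cN^{1/d}))$ almost surely |

Thus, removing the bound changes the number of units needed for a given accuracy from polylogarithmic to polynomial. This happens, for example, for every odd polynomial that is not linear on the sphere.

The mechanism is as follows. A tanh unit is an average of step functions. A steep unit can therefore win the competition only if almost all the steps that it averages are almost best. This forces it to be far, in position or in scale, from every previous steep tanh unit. Most of the proof consists in showing that such a sparse family, whatever its coefficients, cannot beat the exponent $\beta$ on an analytic target outside its finite span.

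Section 2 contains preliminaries, and Section 3 gives the definitions and basic properties. The main theorem is proved in Section 4 and carried over to one input with biases in Section 5. Related work is discussed in Section 6. Section 7 treats other selection rules, and Section 8 lists open questions.

## 2 Preliminaries

All scalars are real unless stated otherwise. Let $S=S^d\subset\mathbb R^{d+1}$, $d\geqslant1$, carry the uniform probability measure. Let $H$ be the space of odd functions in $L^2(S)$. We write

$$\alpha=\frac{d+1}2,\qquad \beta=\frac\alpha d,\qquad \varrho(\theta,\eta)=\min\{|\theta-\eta|,|\theta+\eta|\}.$$

The letters $c,C$ denote positive constants that may change from line to line. Given a plane through the origin, $R_y$ is the rotation by the angle $y$ in that plane, and $\partial u(\theta)=\frac{d}{dy}u(R_y\theta)|_{y=0}$. All bounds on $\partial^k u$ are uniform in the plane.

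There are three kinds of *units*:

- The tanh units $g_w(x)=\tanh(w\cdot x)$, $w\neq0$. If $w=\eta/s$ with $\eta\in S$ and $s>0$, we call $\eta$ the *direction* and $s$ the *width*.
- The steps $h_\theta(x)=\operatorname{sgn}(\theta\cdot x)$, with direction $\theta\in S$.
- The linear units $\theta\cdot x$, $\theta\in S$.

The last two kinds arise as $s\to0$ and, after normalization, as $s\to\infty$. The normalized units form a compact subset of $H$. Moreover, $\|g_w\|\to1$ as $s\to0$.

For a signed measure $\mu$ on $S$, define $T\mu=\int h_\theta\,d\mu(\theta)$. This operator commutes with rotations, and $\|Tu\|_\infty\leqslant\|u\|_1$. It multiplies spherical harmonics of degree $l$ by a number $\tau_l$, where [Bach 2017, Appendix D]

$$\tau_l=0\quad(l\text{ even}),\qquad c\,l^{-\alpha}\leqslant|\tau_l|\leqslant C\,l^{-\alpha}\quad(l\text{ odd}).\tag{1}$$

A function on $S$ is real-analytic if and only if its harmonic components decay geometrically. Hence every odd analytic function is $T\nu$ for a unique odd analytic $\nu$, which we call its *density*. The density of $g_w$ is denoted by $q_w$.

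The logistic law is a scale mixture of normal laws [Andrews & Mallows 1974]. Precisely,

$$\tanh y=\mathbb E\operatorname{sgn}(y+YZ_1),\tag{2}$$

where $Z_1$ is standard normal and $Y>0$ is independent, with the Kolmogorov distribution. The classical formulas for that distribution give $\mathbb Ee^{Y^2}<\infty$ and $\mathbb Ee^{1/Y^2}<\infty$.

**Lemma 1.** The function $q_w$ is the odd part of a probability density $p_w$ with $Tp_w=g_w$. In addition:

(L1a) If $s\leqslant1$, then $p_w(\theta)\leqslant Cs^{-d}e^{-c|\theta-\eta|/s}$. For every $L$, we have $p_w(\theta)\geqslant c_Ls^{-d}$ when $|\theta-\eta|\leqslant Ls$.

(L1b) If $s\leqslant1$ and $\ell=s+\varrho(\theta,\eta)$, then for every $k\geqslant0$
$$|\partial^kq_w(\theta)|\leqslant C^{k+1}k!\,\ell^{-k}s^{-d}e^{-c\ell/s}.$$
In particular, $|\partial^kq_w(\theta)|\leqslant C^{k+1}k!\,\ell^{-k-d}$.

(L1c) Every normalized unit is $T\mu$ for a measure of total variation at most $C$. For every $W$, the densities of the normalized units that are linear or have $|w|\leqslant W$ form a relatively compact subset of $L^1$.

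**Proof.** Let $Z$ be a standard normal vector in $\mathbb R^{d+1}$, and let $p_w$ be the density of $(w+YZ)/|w+YZ|$. By (2), $Tp_w=g_w$. In polar coordinates,

$$p_w(\theta)=c_d\int_0^\infty\mathbb E\left[Y^{-d-1}e^{-|a\theta-w|^2/(2Y^2)}\right]a^d\,da.$$

The range $1/s\leqslant a\leqslant1/s+1$ gives the lower bound in (L1a).

Put $z=a\theta-w$ and $\ell'=s+|\theta-\eta|$. The triangle inequality gives

$$|a-1/s|\leqslant|z|,\qquad \max(a,1/s)\,|\theta-\eta|\leqslant2|z|,\qquad a\ell'\leqslant1+3|z|.$$

For complex $y$ with $|y|\leqslant\ell'/30$, the vector $\zeta=a(R_y\theta-\theta)$ satisfies $|\zeta|\leqslant(1+3|z|)/15$. With the bilinear dot product,

$$\operatorname{Re}\big[(z+\zeta)\cdot(z+\zeta)\big]\geqslant\tfrac12|z|^2-3|\zeta|^2\geqslant\tfrac14|z|^2-1.$$

Since $|z|^2/(8Y^2)+Y^2/2\geqslant|z|/2$, the continued expectation has modulus at most $Ce^{-|z|/2}$. Thus $p_w(R_y\theta)$ is holomorphic on this disc and is bounded there by $Cs^{-d}e^{-c|\theta-\eta|/s}$. This proves (L1a). Cauchy's estimates at $\theta$ and $-\theta$ give (L1b).

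The normalized units that are linear or have $|w|\leqslant W$ are bounded in every $C^k(S)$. By (1), their densities are bounded in the Sobolev space $H^1(S)$, and so are relatively compact in $L^1$. For $|w|\geqslant1$ we have $\|q_w\|_1\leqslant1$ and $\|g_w\|\geqslant c$. Steps correspond to point masses. This proves (L1c). □

## 3 Definition of residue matching and basic properties

Let $f\in H$, and let $v_1,v_2,\dots$ be units. Let $V_N$ be the span of the first $N$, let $X_N$ be the orthogonal projection of $f$ onto $V_N$, and put $r_N=f-X_N$. The sequence *stops* if some $r_N$ is zero. Define

$$m(r)=\max_{v\text{ a unit}}\frac{|\langle r,v\rangle|}{\|v\|}.$$

By (1), $m(r)>0$ for every nonzero $r\in H$. If $v_N\notin V_{N-1}$, then

$$\|r_{N-1}\|^2-\|r_N\|^2=\frac{\langle r_{N-1},v_N\rangle^2}{\operatorname{dist}(v_N,V_{N-1})^2}.\tag{3}$$

**Definition.**

- A unit $v\notin V_{N-1}$ is *valid* at step $N$ if $|\langle r_{N-1},v\rangle|\geqslant m(r_{N-1})\operatorname{dist}(v,V_{N-1})$. A sequence of valid units is a *SAOC*.
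- A sequence *matches the residue with factor* $t\in(0,1]$ if $|\langle r_{N-1},v_N\rangle|\geqslant t\,m(r_{N-1})\|v_N\|$ at every step.

**Remarks.**

- By (3), validity is condition (b) in the definition of [Romero 2000]. Matching with $t=1$ gives a *SAOC*.
- If $t<1$, the sequence may consist of tanh units only.
- If a sequence of either kind does not stop, then $f,v_1,v_2,\dots$ are linearly independent.

**Lemma 2.** Let $v_1,\dots,v_N$ be linearly independent units, and put $\delta_j=\operatorname{dist}(v_j,V_{j-1})/\|v_j\|$.

(L2a) $\sum_{j\leqslant N}\delta_j^{-2}\geqslant cN^{2\beta}$.

(L2b) If every $v_j$ is linear or has $|w|\leqslant W$, then $\min_j\delta_j\leqslant Ce^{-cN^{1/d}}$, with constants depending on $W$.

**Proof.** Let $\sigma_1\geqslant\dots\geqslant\sigma_N$ be the eigenvalues of the Gram matrix of the normalized units. Their product is $\prod_j\delta_j^2$. If $\Pi_n$ is the space of polynomials of degree at most $n$ on $S$, then

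$$\sum_{k>\dim\Pi_n}\sigma_k\leqslant N\max_j\operatorname{dist}(v_j/\|v_j\|,\Pi_n)^2.$$

By (1), $\operatorname{dist}(h_\theta,\Pi_n)^2\leqslant C\sum_{l>n}l^{d-1-2\alpha}\leqslant C/n$. By (L1c), the same bound holds for every normalized unit. Take $n$ of order $k^{1/d}$ with $\dim\Pi_n\leqslant k/2$, and use $\sigma_k\leqslant N$ for small $k$. This gives $\sigma_k\leqslant CNk^{-1-1/d}$. The geometric mean of the $\delta_j^2$ is therefore at most $CN^{-1/d}$, and the arithmetic-geometric mean inequality gives (L2a).

In (L2b) the normalized units are uniformly analytic, so their distances to $\Pi_n$ are at most $Ce^{-cn}$. Hence $\sigma_k\leqslant CNe^{-ck^{1/d}}$, and we take geometric means again. □

For tanh units with directions $\eta_j$ and widths $s_j$, put

$$\ell_{ij}=s_i+s_j+\varrho(\eta_i,\eta_j),\qquad\Gamma_{ij}=\frac{\ell_{ij}^2}{s_is_j}.$$

For $\Lambda\geqslant100$, we call the family *$\Lambda$-sparse* if all $s_j\leqslant1/\Lambda$ and $\Gamma_{ij}\geqslant\Lambda$ whenever $i\neq j$. In such a family,

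$$s_i,s_j\in(y/2,y],\ i\ne j\quad\Longrightarrow\quad\varrho(\eta_i,\eta_j)\geqslant3y.\tag{4}$$

In particular, at most $Cy^{-d}$ widths lie in $(y/2,y]$.

**Proposition 1.** Consider a sequence that matches the residue with factor $t$.

(P1a) For every $W$, only finitely many selected units are linear or have $|w|\leqslant W$.

(P1b) For every $\Lambda$ there are $t_0<1$ and $s_0>0$, depending only on $d$ and $\Lambda$, with the following property. If $t\geqslant t_0$, the selected tanh units of width at most $s_0$ form a $\Lambda$-sparse family.

**Proof.** Fix $i<j$, and put $F(\theta)=\langle r_{j-1},h_\theta\rangle/m(r_{j-1})$. Then $|F|\leqslant1$. If $v_i$ and $v_j$ have densities $q_i$ and $q_j$, the optimality of the coefficients gives $\int Fq_i=0$. The selection rule gives $|\int Fq_j|\geqslant t\|v_j\|$. Hence

$$\Big\|\frac{q_j}{\|v_j\|}\pm\frac{q_i}{\|v_i\|}\Big\|_1\geqslant t,\tag{5}$$

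and (P1a) follows from (L1c).

For (P1b), suppose that $s_i,s_j\leqslant s_0\leqslant1/\Lambda$ and $\Gamma_{ij}<\Lambda$. Then $1/\Lambda\leqslant s_i/s_j\leqslant\Lambda$. Changing the signs of $w_i$ and $F$ if necessary, we have $|\eta_i-\eta_j|\leqslant\Lambda s_j$ and

$$\int(1-F)p_{w_i}=1,\qquad\int(1-F)p_{w_j}\leqslant1-t\|v_j\|.$$

By (L1a), there is a cap of radius $Cs_i$ outside which $p_{w_i}$ has mass at most $1/4$, and on which $p_{w_i}\leqslant C_\Lambda p_{w_j}$. Since $0\leqslant1-F\leqslant2$, it follows that

$$1\leqslant\tfrac12+C_\Lambda(1-t\|v_j\|).$$

This is false if $t_0$ is close to $1$ and $s_0$ is small. □

## 4 Main results

Fix $0<\varepsilon\leqslant1/(2d)$, and put

$$p=\tfrac25,\qquad\gamma=pd\varepsilon\leqslant\tfrac15,\qquad M=2d+2,\qquad K=5d+8.$$

Note that $Kp\geqslant M+1$. We work in $L^p$ with $p<1$ because narrow densities are small there, although their mass is not. For densities $q_j$ of tanh units and coefficients $c_j$, we write

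$$b_j=|c_j|^ps_j^{d(1-p)},\qquad \ell_j(\theta)=s_j+\varrho(\theta,\eta_j).$$

By (L1b), $\int|c_jq_j|^p\leqslant Cb_j$. Hence $\sum c_jq_j$ converges in $L^p$, and absolutely almost everywhere, whenever $\sum b_j<\infty$.

For a smooth function $e$, let $\|e\|_*$ be the supremum of $|\partial^ke|$ over $S$, all planes and $0\leqslant k\leqslant K$. In Lemmas 3–5 the constants depend only on $d$ and $\varepsilon$, unless indicated.

### 4.1 Bounds for the coefficients

We first bound the coefficients by the values of the density, and then bound these values by the error.

**Lemma 3.** There are $\Lambda$ and $C$ with the following property. Let $\{q_j\}$ be the densities of a $\Lambda$-sparse family. Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(1)=1$, with $y^\gamma\omega(y)$ nonincreasing and $y^M\omega(y)$ nondecreasing. Suppose that $\sum b_j\omega(s_j)<\infty$, and let $u=e+\sum c_jq_j$ with $e$ smooth. Then

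$$\sum_jb_j\omega(s_j)\leqslant C\|e\|_*^p+C\sum_j\omega(s_j)\int_{B_j}|u|^p,\qquad B_j=\{\theta:\varrho(\theta,\eta_j)\leqslant Cs_j\}.$$

**Proof.** For an orthonormal pair $\xi=(\theta,\theta')$ and $0<y\leqslant1$, put

$$\Delta u(\xi,y)=\sum_{k=0}^K(-1)^k\binom Kk u(\theta\cos ky+\theta'\sin ky).$$

We integrate with respect to $\omega(y)y^{-1}dy\,d\xi$, where $d\xi$ is the invariant probability on pairs. For fixed $y$, each evaluation point is uniformly distributed on $S$. For a large $L$, define

$$\Omega_j=\{(\xi,y):s_j/L\leqslant y\leqslant Ls_j,\ \varrho(\theta,\eta_j)\leqslant2KLs_j\},\qquad I_j=\omega(s_j)s_j^{d(1-p)}.$$

We claim that $|\Delta q_j|^p$ is concentrated on $\Omega_j$. By (L1b),

$$\int|\Delta q_j|^p\,d\xi\leqslant Cs_j^{d(1-p)}\min\{1,(y/s_j)^{Kp}\}.$$

Thus the ranges $y<s_j/L$ and $y>Ls_j$ contribute at most $CL^{-1}I_j$ and $CL^{-\gamma}I_j$. On the rest of the complement of $\Omega_j$, all evaluation points are at distance at least $KLs_j$ from $\pm\eta_j$. That part contributes at most $CL^{M+1}e^{-cL}I_j$.

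For a lower bound, take $|\theta-\eta_j|\leqslant s_j$ and $L_0s_j\leqslant y\leqslant2L_0s_j$. Suppose that $L_0=L_0(d)$ is large and $s_j$ is small. By (L1a), the term $k=0$ of $\Delta q_j$ is at least $cs_j^{-d}$, and the other terms together have at most half that size. Hence $\int_{\Omega_j}|\Delta q_j|^p\geqslant c_0I_j$ for all $L\geqslant2L_0$, with $c_0$ independent of $L$.

Fix $L$ so that the integral outside $\Omega_j$ is at most $c_0I_j/2$. If $\Omega_i$ meets $\Omega_j$, then $\Gamma_{ij}$ is bounded in terms of $K$ and $L$. For large $\Lambda$ these sets are therefore disjoint. The inequality $|x+x'|^p\leqslant|x|^p+|x'|^p$ now gives

$$\sum_j\int_{\Omega_j}|\Delta(u-e)|^p\geqslant\sum_j|c_j|^p\Big(\int_{\Omega_j}|\Delta q_j|^p-\int_{\Omega_j^c}|\Delta q_j|^p\Big)\geqslant\frac{c_0}2\sum_jb_j\omega(s_j).$$

Since $|\Delta e|\leqslant y^K\|e\|_*$ and $\omega(y)\leqslant y^{-M}$, the total integral of $|\Delta e|^p$ is at most $\|e\|_*^p$. Finally, $\int_{\Omega_j}|\Delta u|^p\leqslant C\omega(s_j)\int_{B_j}|u|^p$ if $B_j$ has radius at least $3KLs_j$. □

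**Lemma 4.** Let $e$ be odd and smooth. Let $r=Te+X$, where $X$ is a linear combination of $N\geqslant1$ units, each a step or a tanh unit of width at most $1$. Let $\sum c_jq_j$ be the density of the tanh part of $X$, and put $u=e+\sum c_jq_j$. Let $\lambda(\theta)$ be the $\varrho$-distance from $\theta$ to the $N$ directions. Then, for $0<\kappa\leqslant1/4$,

$$\int\lambda^{-\gamma}|u|^p\leqslant C_\kappa\big(N^{\beta+\varepsilon}\|r\|\big)^p+C\kappa^p\Big(\|e\|_*^p+\sum_jb_js_j^{-\gamma}\Big).$$

The statement also holds with $\varepsilon=\gamma=0$.

**Proof.** Write $r=T\mu$ with $\mu$ odd. The measure $\mu$ consists of $u$ and of atoms at the directions of the steps and their antipodes.

Let $\psi\geqslant0$ be smooth, equal to $1$ near $0$, and supported in $[0,1)$. Let $A_k$ be the averaging operator with kernel proportional to $\psi(2^k|\theta-\theta'|)$. The $d$-th power of the Laplacian of this kernel has $L^1$ norm at most $C4^{kd}$. So the multiplier of $A_k$ in degree $l$ has modulus at most $C\min\{1,(2^k/l)^{2d}\}$. Since $2d>\alpha$, Parseval's identity and (1) give

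$$\sum_{k\geqslant0}4^{-k\alpha}\|A_k\mu\|^2\leqslant C\|r\|^2.\tag{6}$$

If $\lambda(\theta)>0$, choose $k$ with $\kappa\lambda(\theta)/2<2^{-k}\leqslant\kappa\lambda(\theta)$. The averaging cap contains no atom, so we may put $\tilde u(\theta)=A_k\mu(\theta)=A_ku(\theta)$. By (6), $\int\lambda^{2\alpha}\tilde u^2\leqslant C_\kappa\|r\|^2$.

The set $\{\lambda\leqslant y\}$ has measure at most $CNy^d$. Hence $\int\lambda^{-a}\leqslant CN^{a/d}$ for $0<a\leqslant3d/4$. Hölder's inequality, with $a=\frac54(\alpha p+\gamma)\leqslant3d/4$, gives

$$\int\lambda^{-\gamma}|\tilde u|^p\leqslant\Big(\int\lambda^{2\alpha}\tilde u^2\Big)^{1/5}\Big(\int\lambda^{-a}\Big)^{4/5}\leqslant C_\kappa\big(N^{\beta+\varepsilon}\|r\|\big)^p.$$

Since $\lambda\leqslant\ell_j$, the function $\ell_j$ varies by a bounded factor on the averaging cap. By (L1b),

$$|u-\tilde u|\leqslant C\kappa\Big(\lambda\|e\|_*+\sum_j|c_j|\frac\lambda{\ell_j}s_j^{-d}e^{-c\ell_j/s_j}\Big).$$

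Raise this to the power $p$, multiply by $\lambda^{-\gamma}$, and integrate. The bound $\lambda^{-\gamma}(\lambda/\ell_j)^p\leqslant\ell_j^{-\gamma}\leqslant s_j^{-\gamma}$ finishes the proof. □

### 4.2 Uniqueness

An analytic target might conceivably be a rapidly convergent infinite series in the selected units. The next lemma excludes this.

**Lemma 5.** There is $\Lambda$ with the following property. Let $\{q_j\}$ be the densities of a $\Lambda$-sparse family, and let $e$ be analytic. If $\sum b_js_j^{-\gamma}<\infty$ and $e+\sum c_jq_j=0$ almost everywhere, then only finitely many $c_j$ are nonzero.

**Remark.** The constant $\Lambda$ does not depend on $e$. For this, the estimates below must be uniform in the order $n$ of the differences.

**Proof.** Apply Lemma 3 with $\omega(y)=\min\{y^{-M},\Theta y^{-\gamma}\}$, and let $\Theta\to\infty$. We obtain $\sum b_js_j^{-M}<\infty$, and therefore

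$$\sup_j|c_j|s_j^{-n}<\infty\tag{7}$$

for $n=2d+4$. By (4) and (L1b), the series then converges in $C^1$.

Choose $\sigma>0$ such that $|\partial^ke|\leqslant k!\,\sigma^{-k}$ for all $k\geqslant1$. We will prove that, for any $n\geqslant2d+4$, (7) implies

$$\sup_j|c_j|s_j^{-n-1}\leqslant C^n\sigma^{-2n-1},\tag{8}$$

with $C=C(d)$. By induction, (8) then holds for all these $n$. Letting $n\to\infty$ gives $c_j=0$ whenever $s_j<\sigma^2/C$, which proves the lemma.

*A dominant term.* We may assume that some coefficient is nonzero. Fix $\Theta\geqslant1$. Choose $j$ for which $|c_j|s_j^{-n}\min\{1/s_j,\Theta\}$ is at least half of its supremum, and write $s=s_j$. For every $i$,

$$|c_i|\leqslant2|c_j|(s_i/s)^n\,\ell_{ij}/s.\tag{9}$$

Choose a plane containing $\eta_j$, and define

$$Pu=\partial\sum_{k=-n}^n(-1)^k\binom{2n}{n+k}u\circ R_{ks/n}.$$

We have $\|Pu\|_1\leqslant4^n\|\partial u\|_1$ and $|Pu(\theta)|\leqslant(s/n)^{2n}\sup_{|y|\leqslant s}|\partial^{2n+1}u(R_y\theta)|$. By (L1b),

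$$\|Pq_i\|_1\leqslant C^n/s_i,\qquad |Pq_i(\theta)|\leqslant C^ns^{2n}\ell_i(\theta)^{-2n-1-d}\quad\text{if }\ell_i(\theta)\geqslant2s.\tag{10}$$

*The size of the dominant term.* Use the partial fractions $\tanh z=\sum_{k\geqslant1}2z/(z^2+\pi^2(k-\frac12)^2)$ together with the identity

$$\frac{2s\sin y}{\sin^2y+\sinh^2a}=\frac{4s}{\cosh a}\sum_{l\text{ odd}}e^{-la}\sin ly,$$

taking $\sinh a=\pi(k-\frac12)s$. We obtain $\tanh(s^{-1}\sin y)=\sum_{l\text{ odd}}a_l\sin ly$, where every $k$ contributes positively to $a_l$. The term $k=1$ gives $a_l\geqslant2se^{-2ls}$.

At a unit vector $x$ in our plane orthogonal to $\eta_j$, it follows that

$$|Pg_{w_j}(x)|=\sum_{l\text{ odd}}l\,a_l\Big(2\sin\frac{ls}{2n}\Big)^{2n}\geqslant\frac{e^{-10n}}s.$$

For the last inequality, keep only $2n/s\leqslant l\leqslant5n/s$, where the expression in parentheses exceeds $1$. Since $P$ commutes with $T$, we get $\|Pq_j\|_1\geqslant e^{-10n}/s$.

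Let $B=\{\theta:\varrho(\theta,\eta_j)\leqslant Ls\}$ with $L\geqslant2$. By (10), the integral of $|Pq_j|$ outside $B$ is at most $C^nL^{-2n-1}/s$. We can therefore fix $L=L(d)$ so that

$$\int_B|Pq_j|\geqslant\frac{e^{-10n}}{2s}.\tag{11}$$

*The other terms.* Let $i\neq j$. If $\ell_{ij}\geqslant4Ls$, then $\ell_i\geqslant\ell_{ij}/2$ on $B$. By (9) and the second bound in (10),

$$|c_i|\int_B|Pq_i|\leqslant C^n\Gamma_{ij}^{-n}|c_j|/s.$$

If $\ell_{ij}<4Ls$, then $s_i/s\leqslant16L^2/\Gamma_{ij}$. The first bound in (10) gives

$$|c_i|\int_B|Pq_i|\leqslant C^n\Gamma_{ij}^{1-n}|c_j|/s.$$

By (4), the widths in $(y/2,y]$ contribute at most $Cys^{d+1}(y+s)^{-d-2}$ to $\sum_i\Gamma_{ij}^{-d-1}$. Summing over dyadic $y$ gives $\sum_i\Gamma_{ij}^{-d-1}\leqslant C$. Since $n-d-2\geqslant n/2$,

$$\sum_{i\neq j}|c_i|\int_B|Pq_i|\leqslant\Big(\frac C{\sqrt\Lambda}\Big)^n\frac{|c_j|}s\leqslant\frac{e^{-10n}|c_j|}{4s},\tag{12}$$

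provided that $\Lambda$ is large in terms of $d$.

Apply $P$ to the relation $e+\sum c_iq_i=0$. By (11) and (12),

$$\frac{e^{-10n}|c_j|}{4s}\leqslant\|Pe\|_\infty\leqslant C^ns^{2n}\sigma^{-2n-1}.$$

Thus $|c_j|s^{-n-1}\leqslant C^n\sigma^{-2n-1}$. Recalling the choice of $j$ and letting $\Theta\to\infty$, we obtain (8). □

### 4.3 Saturation

**Proposition 2.** There is $\Lambda=\Lambda(d,\varepsilon)$ with the following property. Let $\{q_j\}$ be the densities of a $\Lambda$-sparse family. Let $E$ be a finite-dimensional space of odd analytic functions that meets the finite linear span of the $q_j$ only at $0$. Then there is $c>0$ such that

$$\|Te+X\|\geqslant cN^{-\beta-\varepsilon}\|e\|_*$$

for every $e\in E$, every $N\geqslant1$, and every linear combination $X$ of $N$ units that are steps or members of the family.

**Proof.** Take $\Lambda$ as in Lemmas 3 and 5, and use the notation of Lemma 4. Apply Lemma 3, with $\omega(y)=y^{-\gamma}$, to the tanh units occurring in $X$.

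If $\theta\in B_j$, then $s_j\geqslant\lambda(\theta)/C$. By (4), a point belongs to boundedly many $B_j$ in each dyadic range of widths. Hence $\sum_js_j^{-\gamma}\mathbf 1_{B_j}\leqslant C\lambda^{-\gamma}$. Lemmas 3 and 4, with a small fixed $\kappa$, now give

$$\sum_jb_js_j^{-\gamma}\leqslant C\|e\|_*^p+C\big(N^{\beta+\varepsilon}\|Te+X\|\big)^p.\tag{13}$$

Suppose that the proposition fails. Then there is a sequence of triples $(e,X,N)$ with $\|e\|_*=1$ and $N^{\beta+\varepsilon}\|Te+X\|\to0$. The left side of (13) is bounded along this sequence. Since $\kappa$ is arbitrary in Lemma 4, the corresponding functions $u$ tend to $0$ in $L^p$.

Pass to a subsequence along which $e$ and every $c_j$ converge, taking $c_j=0$ for the units that do not occur. By (13), the terms with $s_j\leqslant y$ contribute at most $Cy^\gamma$ to $\int|u|^p$, uniformly along the sequence. Only finitely many widths exceed $y$. Therefore the limits satisfy

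$$e+\sum_jc_jq_j=0\ \text{ a.e.},\qquad\sum_jb_js_j^{-\gamma}<\infty,\qquad\|e\|_*=1.$$

By Lemma 5 the sum is finite. This contradicts the hypothesis on $E$. □

**Theorem 1.** For every $d\geqslant1$ and $\varepsilon>0$ there is $t_0=t_0(d,\varepsilon)<1$ with the following property. Let $f$ be odd and real-analytic on $S^d$. Consider a sequence that matches the residue with factor $t\geqslant t_0$ and does not stop. Then there are $c,C>0$ such that

$$cN^{-\beta-\varepsilon}\leqslant\|f-X_N\|\leqslant CN^{-\beta}\qquad(N\geqslant1).$$

In particular, if $t=1$, then $\|f-X_N\|=N^{-1/2-1/(2d)+o(1)}$.

**Remarks.**

- Ties may be broken in any way. The constant $c$ may depend on the target and on the sequence.
- A sequence can stop only if $f$ is a finite combination of units.

**Proof.** We may assume $\varepsilon\leqslant1/(2d)$. Take $\Lambda$ from Proposition 2, and take $t_0,s_0$ from (P1b).

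By (P1a), only finitely many selected units are linear or have width greater than $s_0$. Let $E_0$ be the span of their densities. Write $f=T\nu$ and put $E=E_0+\mathbb R\nu$. The remaining tanh units form a $\Lambda$-sparse family.

Since $f,v_1,v_2,\dots$ are independent, $E$ satisfies the hypothesis of Proposition 2, and $\nu\notin E_0$. Each $r_N$ has the form $Te_N+X$ of that proposition, with $e_N\in\nu+E_0$. The norms $\|e_N\|_*$ are thus bounded away from $0$, and the lower bound follows.

For the upper bound, observe that $\|r_{j-1}\|^2=\langle r_{j-1},f\rangle\leqslant\|\nu\|_1m(r_{j-1})$. By (3),

$$\frac1{\|r_j\|^2}-\frac1{\|r_{j-1}\|^2}\geqslant\frac{t^2m(r_{j-1})^2}{\delta_j^2\|r_{j-1}\|^4}\geqslant\frac{t^2}{\delta_j^2\|\nu\|_1^2}.\tag{14}$$

Sum over $j$ and use (L2a). □

## 5 Networks with one input and biases

We now take $H=L^2([-1,1])$, with the uniform probability measure. The units are the nonzero functions $\tanh(wx+b)$, the steps $\operatorname{sgn}(x-\theta)$, and the nonzero affine functions. The network has an output bias, so every $V_N$, including $V_0$, contains the constants. Matching the residue is defined as before.

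**Theorem 2.** For every $\varepsilon>0$ there is $t_0<1$ with the following property. If $f$ is real-analytic on $[-1,1]$, and a sequence matches the residue with factor $t\geqslant t_0$ and does not stop, then for some $c,C>0$

$$cN^{-1-\varepsilon}\leqslant\|f-X_N\|\leqslant CN^{-1}\qquad(N\geqslant1).$$

**Proof.** We follow the preceding proof with $d=\alpha=\beta=1$. Translations replace rotations, $\varrho$ is the ordinary distance, and no parity is imposed. The density of a function is half its derivative. Up to sign, a nonconstant tanh unit is

$$\tanh\frac{x-\eta}s=\int_{\mathbb R}\operatorname{sgn}(x-\theta)q(\theta)\,d\theta,\qquad q(\theta)=\frac1{2s}\operatorname{sech}^2\frac{\theta-\eta}s.$$

This $q$ plays the roles of both $p_w$ and $q_w$. It satisfies (L1a) and, by Cauchy's estimates, (L1b). The remaining changes are the following.

1. *Lemma 2 and (P1a).* We have $\|\tanh(wx+b)\|\geqslant c\min\{1,|w|\}$. Hence the densities of the normalized units with $|w|\leqslant W$ are bounded in $C^1([-1,1])$, which gives (P1a). Also, every normalized unit has total variation at most $C$. It is therefore within $Cn^{-1/2}$ of the piecewise constant functions on $n$ equal intervals. This gives (L2a), using the Gram matrix of the units minus their means.

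2. *(P1b) and the endpoints.* Define $F$ on all of $\mathbb R$. The proof of (P1b) is unchanged. Since $r_{j-1}\perp1$, the function $F$ vanishes outside $(-1,1)$. So $q_j$ has mass at most $1-t\|v_j\|$ outside that interval. By increasing $t_0$ and decreasing $s_0$, we obtain $1-|\eta_j|\geqslant\Lambda s_j$. We add this condition to the definition of a sparse family.

3. *Lemma 3.* Use forward differences and the measure $\omega(y)y^{-1}dy\,d\theta$ on $\mathbb R\times(0,1]$. The functions $u$ and $e$ are evaluated only within $3KLs_j$ of some $\eta_j$. By item 2, these points lie in $[-1,1]$ when $\Lambda$ is large.

4. *Lemma 4.* Count $\pm1$ among the directions. Extend $r$ by zero, take $\mu=r'/2$, and let $A_k$ be ordinary mollification at scale $2^{-k}$. Inequality (6) follows from Plancherel's theorem.

5. *Lemma 5.* We have $|\widehat q(\xi)|=(\pi s\xi/2)/\sinh(\pi s\xi/2)\geqslant e^{-\pi s|\xi|/2}$. Evaluating the Fourier transform of $Pq_j$ at $\xi=2n/s$ gives $\|Pq_j\|_{L^1(\mathbb R)}\geqslant e^{-10n}/s$. The relation $e+\sum c_iq_i=0$ is used only within $(L+1)s$ of $\eta_j$, hence inside $[-1,1]$.

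The proofs of Proposition 2 and Theorem 1 now apply, with $\nu=f'/2$. The required independence of the densities follows from that of $1,f,v_1,v_2,\dots$. □

## 6 Related work

### 6.1 Greedy approximation

Matching the residue with optimal coefficients is Orthogonal Matching Pursuit [Pati et al. 1993]. With $t<1$ it is the weak orthogonal greedy algorithm [Temlyakov 2000]. The rate $N^{-1/2}$ on the convex hull of a dictionary is classical ([DeVore & Temlyakov 1996], [Barron et al. 2008]). For compact dictionaries it was improved in [Siegel & Xu 2022] and [Li & Siegel 2023]. The upper bounds in Theorems 1 and 2 are essentially theirs, and Lemma 2 is a variant of their volume argument.

The lower bounds known to us are of a different kind. The example of [DeVore & Temlyakov 1996] uses a specially constructed dictionary. The bounds for sigmoidal networks in [Siegel & Xu 2021] concern the worst target in a variation class, for which no method is fast. Theorem 1 uses the standard tanh units and applies to each odd analytic target, although exponentially better networks exist for that same target.

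### 6.2 Saturation of neural networks

The closest results are those of [Mao & Xu 2025]. They prove lower bounds for individual smooth targets and ReLU$^k$ networks on the sphere, in terms of the separation of the directions. Bounded domains are treated in [Liu et al. 2026]. In both cases the obstruction is the limited smoothness of the activation function. Analytic activations have no such obstruction ([Mhaskar 1996], [Li et al. 2026]). In our setting it is created by the selection rule, and the selected units may occupy infinitely many scales.

The saturation of the units themselves was reported for Cascade-Correlation in [Hwang et al. 1996]. By Proposition 1, in our non-cascaded setting it also occurs when the candidate is fitted by least squares.

The differences in Lemma 3 are those that define Besov spaces with $p<1$ [DeVore & Popov 1988]. The choice of a dominant term in Lemma 5 is in the spirit of the maximal term method of Wiman and Valiron.

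## 7 Other ways of selecting the units

We return to the sphere, and show that the loss in Theorem 1 is due to the combination of residue matching and unrestricted weights.

### 7.1 Bounded weights and random attempts

**Lemma 6.** Let $f$ be odd and analytic, and let $W>0$. There are $C,\vartheta>0$ such that every $r\in H$ of norm $1$ satisfies

$$|\langle r,f\rangle|\leqslant CG^\vartheta,\qquad G=\sup_{|w|\leqslant W}|\langle r,g_w\rangle|.$$

**Proof.** We may assume $W\leqslant1/2$. Let $P_l$ be the Gegenbauer polynomial of $S$ with $P_l(1)=1$, and put $\tau_l(a)=\int\tanh(a\,\eta\cdot x)P_l(\eta\cdot x)\,dx$. By the Funk–Hecke formula, the harmonic components of $r$ satisfy $|\tau_l(a)|\,\|r^{(l)}\|\leqslant G$ for $0\leqslant a\leqslant W$.

The function $\tau_l(a)$ is holomorphic and bounded by $2$ for $|a|<1$. For odd $l$, its $l$-th Taylor coefficient is a product of two factors. The first is the Taylor coefficient of tanh, of modulus at least $2(2/\pi)^{l+1}$. The second is $\int P_l(\eta\cdot x)^2dx\geqslant cl^{1-d}$ divided by the leading coefficient of $P_l$, which is at most $2^l$. By Cauchy's estimate, $\max_{|a|\leqslant1/2}|\tau_l(a)|\geqslant c^l$. The two-constants theorem, on the unit disc slit along $[0,W]$, then gives $\max_{[0,W]}|\tau_l|\geqslant c^l$ with a smaller $c$.

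Hence $\|r^{(l)}\|\leqslant\min\{1,C^lG\}\leqslant C^{l\vartheta}G^\vartheta$ for $0<\vartheta\leqslant1$. Choose $\vartheta$ so small that $\sum_lC^{l\vartheta}\|f^{(l)}\|<\infty$. □

**Theorem 3.** Let $f$ be odd and real-analytic on $S^d$. In each of the following cases, $\|f-X_N\|=O(\exp(-cN^{1/d}))$ for some $c>0$.

(T3a) The sequence matches the residue with some factor $t>0$, where the selection and the maximum $m(r)$ are restricted to units that are linear or have $|w|\leqslant W$.

(T3b) At every step, a fixed number $k$ of weights is drawn independently from a fixed law whose density is bounded below near $0$. One of them is retained, by any rule. In this case the bound holds almost surely.

**Remarks.**

- Part (T3a) is close to what the entropy method of [Li & Siegel 2023] provides. It is included for comparison.
- Part (T3b) covers the algorithm of [Romero 2000, Section 8.1] for these units, without the optional tuning. The law may have unbounded support.

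**Proof.** For a nonzero residue, Lemma 6 with $r=r_N/\|r_N\|$ gives $\|r_N\|\leqslant CG^\vartheta$.

(T3a) Take the index $j\leqslant N$ given by (L2b). Then $t\,m(r_{j-1})\leqslant\delta_j\|r_{j-1}\|$. Since $\|g_w\|\leqslant1$, we obtain $\|r_N\|\leqslant\|r_{j-1}\|\leqslant C(\delta_j/t)^\vartheta$.

(T3b) Let $B$ be a ball around $0$, of small radius $W\leqslant1/2$, on which the density is bounded below. If $\|r\|=1$, the function $w\mapsto\langle r,g_w\rangle$ is holomorphic and bounded by $2$ in the complex unit ball. On $B$, it differs from its Taylor polynomial $Q_r$ of degree $n$ by at most $2W^n$.

The polynomial $Q_r$ depends linearly on the projection of $r$ onto $\Pi_n$. It therefore ranges over a space of dimension at most $Cn^d$. Put $U_r=\{w\in B:|Q_r(w)|>2W^n\}$. The Cartesian powers $U_r^k$ form a class of VC dimension at most $D=C_kn^d$. If $U_r$ has at least half the volume of $B$, then $U_r^k$ has probability at least some fixed $\pi_0>0$.

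By [Blumer et al. 1989], for large $N\geqslant D$, the probability that $N$ independent samples miss some set of the class of probability at least $\pi_0$ is at most $2(2eN/D)^D2^{-\pi_0N/2}$. Take $n=\lfloor cN^{1/d}\rfloor$ with $c$ small. These probabilities are then summable.

For $r=r_N/\|r_N\|$, no retained weight lies in $U_r$. Thus, almost surely for all large $N$, this set has less than half the volume of $B$. By [Brudnyi & Ganzburg 1973], the supremum of a polynomial of degree $n$ on a ball is at most $C_d^n$ times its supremum on any subset of half the volume. Hence $G\leqslant4(C_dW)^n$, and it suffices to take $W<1/(2C_d)$. □

### 7.2 Valid units

**Theorem 4.** Consider all the units on $S^d$.

(T4a) If $f$ is a finite combination of tanh units, some *SAOC* of $f$ stops.

(T4b) Let $w\neq0$ and $t\in(0,1]$. If $w'\neq w$ is close enough to $w$, no sequence that matches the residue with factor $t$ stops on $f=g_w+g_{w'}$. No sequence of units stops on an odd polynomial that is not linear on $S$.

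**Remark.** On the two-unit targets in (T4b), one *SAOC* is exact after finitely many steps, while exact residue matching has error $N^{-\beta+o(1)}$. Part (T4a) is an existence statement, since its proof uses the units of the target.

**Proof.**

(T4a) At each step, take the first available option:

1. a valid unit occurring in $f$;
2. a valid step $h_\theta$ with $|\langle r_{N-1},h_\theta\rangle|\geqslant m(r_{N-1})/2$;
3. a unit attaining $m(r_{N-1})$.

This is a *SAOC*. Suppose that it does not stop. Option 1 is used finitely often.

Suppose that option 3 is used infinitely often. The units that it selects are not steps, and by the argument for (5) their widths tend to $0$. With $F$ as in Proposition 1, we have $|\int Fp_{w_N}|=\|v_N\|\to1$ along these indices. By (L1a), there are $\theta_N$ with $|F(\theta_N)|\geqslant1/2$ and $\|h_{\theta_N}-v_N\|\to0$. Compactness gives $\operatorname{dist}(v_N,V_{N-1})\to0$. So $h_{\theta_N}$ eventually qualifies for option 2, a contradiction.

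Thus only option 2 is used from some index on, and $r_N\to0$ by (14). Let $E_0$ be the span of the densities of the selected units other than steps, and write $f=T\nu$. Then $r_N$ is $Te_N$ plus a combination of steps, with $e_N\in\nu+E_0$ and $\nu\notin E_0$. Apply Lemma 4 with $\varepsilon=0$ and small $\kappa$. Since $E_0+\mathbb R\nu$ has finite dimension,

$$\|r_N\|\geqslant cN^{-\beta}\|e_N\|_*\geqslant cN^{-\beta}.\tag{15}$$

The directions of the selected steps and their antipodes are dense in $S$. Otherwise they would miss a symmetric open set. For every smooth odd $\psi$ supported there, we would have $\int e_N\psi=\langle r_N,T^{-1}\psi\rangle\to0$. By analyticity, these functionals separate the points of $E_0+\mathbb R\nu$. This would give $e_N\to0$, which is impossible.

Consequently, the largest distance $\epsilon_N$ from a unit of $f$ to $V_N$ decreases to $0$. For large $N$ no unit of $f$ is valid, so $\|r_N\|^2=\langle r_N,f\rangle\leqslant C\epsilon_Nm(r_N)$. The first inequality in (14) and (L2a) give, for every large $J$,

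$$\|r_N\|^{-2}\geqslant c\,\epsilon_J^{-2}\sum_{J<j\leqslant N}\delta_j^{-2}\geqslant c\,\epsilon_J^{-2}\big(N^{2\beta}-C_J\big).$$

Hence $\|r_N\|=o(N^{-\beta})$, contradicting (15).

(T4b) In a finite linear relation among tanh units, steps and odd polynomials, the steps cancel separately, because they give the atomic part of the representing measure.

On a generic great circle, tanh units with weights distinct up to sign become $\tanh(W_k\sin(y-y_k))$, with $W_k>0$ and distinct pairs $(W_k,y_k\bmod\pi)$. A unit with the largest $W_k$ has a pole at $y_k+i\operatorname{arsinh}(\pi/(2W_k))$ that no other unit has. So these units are independent modulo polynomials. This proves the statement about polynomials.

It also shows that a sequence can stop on $g_w+g_{w'}$ only after selecting both units, up to sign. For $w'$ close to $w$ this is excluded by (5), since $q_w/\|g_w\|$ is continuous in $L^1$ as a function of $w$. □

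## 8 Future work

- The *SAOC* with optimal frequencies maximizes the right side of (3). Proposition 1 does not apply to it. We do not know whether it converges faster than every power of $N$ for analytic targets and unrestricted weights.
- We have not treated networks with biases on domains of dimension two or more. There the representation by steps is not unique, and Lemma 4 would need a substitute.
- We do not know whether $\varepsilon$ can be removed from the lower bounds, or whether they hold for every fixed factor $t>0$.
- On a finite dataset the construction eventually stops. It would be useful to know how many points are needed before the algebraic regime becomes visible.

## References

[Andrews & Mallows 1974] Andrews, D.F. and Mallows, C.L. (1974). Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B* 36, 99-102.

[Bach 2017] Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18 (19), 1-53.

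[Barron et al. 2008] Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics* 36, 64-94.

[Blumer et al. 1989] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM* 36, 929-965.

[Brudnyi & Ganzburg 1973] Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in n variables. *Mathematics of the USSR-Izvestiya* 7, 345-356.

[DeVore & Popov 1988] DeVore, R.A. and Popov, V.A. (1988). Interpolation of Besov spaces. *Transactions of the American Mathematical Society* 305, 397-414.

[DeVore & Temlyakov 1996] DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5, 173-187.

[Hwang et al. 1996] Hwang, J.N., You, S.S., Lay, S.R. and Jou, I.C. (1996). The Cascade-Correlation learning: a projection pursuit learning perspective. *IEEE Transactions on Neural Networks* 7, 278-289.

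[Li & Siegel 2023] Li, Y. and Siegel, J.W. (2023). Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.

[Li et al. 2026] Li, J., Mao, T. and Xu, J. (2026). Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

[Liu et al. 2026] Liu, Y., Mao, T. and Xu, J. (2026). Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.

[Mao & Xu 2025] Mao, T. and Xu, J. (2025). Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

[Mhaskar 1996] Mhaskar, H.N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 164-177.

[Pati et al. 1993] Pati, Y.C., Rezaiifar, R. and Krishnaprasad, P.S. (1993). Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. *Proc. 27th Asilomar Conference on Signals, Systems and Computers*, 40-44.

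[Prechelt 1997] Prechelt, L. (1997). Investigation of the CasCor family of learning algorithms. *Neural Networks* 10 (5).

[Romero 2000] Romero, E. (2000). Function Approximation in Hilbert Spaces: A General Sequential Method and a Particular Implementation with Neural Networks. Departament de Llenguatges i Sistemes Informàtics, Universitat Politècnica de Catalunya.

[Siegel & Xu 2021] Siegel, J.W. and Xu, J. (2021). Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997.

[Siegel & Xu 2022] Siegel, J.W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory* 68. arXiv:2106.15000.

[Temlyakov 2000] Temlyakov, V.N. (2000). Weak greedy algorithms. *Advances in Computational Mathematics* 12, 213-227.
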